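# Risk-Averse Convex Bandit with Finitely Many Scenarios: Lower Bounds and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Cardoso and Xu study convex bandits with a general risk measure when each loss comes from one of $N$ equally likely hidden scenarios. They obtain pseudo-regret of order $N^2T^{-1/2}$ and, for strongly convex losses, regret of order $N^3T^{-1/4}$. We show how far these bounds can be improved, up to logarithms and polynomial factors in the dimension. The optimal pseudo-regret is $N/T$ for every risk measure in their class. For strongly convex losses the optimal regret decays as $1/T$. It is $N^{3/2}/T$ for the worst risk measure when the scenarios have distinct losses at almost every action. Without strong convexity the optimal regret is $\sqrt{N/T}$ for large $T$.

## 1 Introduction

In a risk-averse convex bandit, a player picks actions from a convex set and sees only the losses they produce. The *pseudo-regret* compares the average risk of these actions with the smallest possible risk. The *regret* compares the risk of the realized loss sequence with that of the best fixed action in hindsight.

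Risk is often specified through a list of scenarios. A trial may have $N$ patient types, and a portfolio may face $N$ market conditions. Cardoso and Xu [1, Section 8] adopt this model to treat all law invariant, coherent and comonotone additive risk measures. The player does not know the loss function of any scenario and is never told which scenario occurred.

The trial illustrates why the two notions of regret differ. Suppose one patient type in $N$ reacts badly above an unknown dose, and everyone else has a mild side effect that grows with the dose. Testing a dose takes about $N$ patients. If the dose is slightly too high, all of them join the worst outcomes of the trial, where the risk measure gives them a large weight. Bisection is therefore expensive, and the dose must be raised gradually. We show that this costs a factor $\sqrt N$. With many dimensions and many risk levels there is no evident direction in which to be cautious, and our main technical result is that the factor $\sqrt N$ still suffices.

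We make three contributions. First, we estimate any risk measure in the class with error $\tilde O(N/n)$ from $n$ samples. Second, we give one algorithm for each notion of regret. Third, we prove lower bounds. The table omits logarithms.

| | Bound in [1] | Our upper bound | Our lower bound |
|---|---|---|---|
| Pseudo-regret | $N^2d^{16}/\sqrt T$ | $d^9N/T$ | $N/T$ |
| Regret, strongly convex | $N^3d^8/(\beta^{1/2}T^{1/4})$ | $d^{16}\kappa MN^{3/2}/T$ | $N^{3/2}/T$, with $M=1$ |
| Regret, convex | none | $\sqrt{N/T}+d^2N^3/T$ | $\sqrt{N/T}$ |

Here $\kappa=1+G^2/\beta$ for $G$-Lipschitz, $\beta$-strongly convex losses. The number $M$ bounds how many scenarios may share a loss value, and $M=1$ for generic losses. The upper bounds and the first lower bound hold for every risk measure in the class. The other two lower bounds use a single $CVaR$.

For strongly convex losses with arbitrary ties, we determine the rate in $T$ but leave the exponent of $N$ between $3/2$ and $5/2$. We do not optimize the dependence on $d$.

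## 2 Related Work

We know of no later improvement of the bounds of [1] for this model. With unrestricted noise, pseudo-regret of order $T^{-1/2}$ is unavoidable, and [2] gives such a lower bound for $CVaR$ bandits. Recent work on convex bandits, such as [3], improves the dependence on the dimension at that rate.

The risk of the realized sequence was studied for finitely many arms in [4, 5, 6]. In [5] the worst-case mean-variance regret is shown to be of order $T^{-1/3}$. The rate $\ln T/T$ in [6] requires gap and smoothness conditions. In [7], an atom at the $CVaR$ threshold makes risk linear in the error of a learned decision. Our main lower bound also exploits such an atom. Searches in which overshooting is costly appear in pricing [8] and in bandits with monotone actions [9].

The work closest to our estimator is [10], which minimizes finite sums without access to their indices. There, rounding empirical frequencies recovers a sum exactly from $\tilde O(N^2)$ samples. We borrow this idea and bound the error before recovery is exact. Our minimization routine combines zeroth-order cutting planes [11] with the randomized finite differences of [12]. As in [13], we sample a point less often when it is far from optimal.

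## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $y_+=\max\{y,0\}$. The notation $\tilde O$ hides absolute constants and powers of $\ln(dNT)$.

### 3.2 Mixtures of Conditional Values at Risk

We use the dual formula [14]
$$C_\alpha[Y]=\max\{\mathbb E[WY]:0\le W\le 1/\alpha,\ \mathbb EW=1\}.\tag{1}$$
As in [1], the risk measure is a Kusuoka mixture $\rho=\sum_{k=1}^N\mu_kC_{k/N}$, where $\mu$ is a probability vector. It is monotone, convex and translation equivariant. For $Y\in[0,1]$,
$$\rho[Y]=\int_0^1g\big(N\,P(Y>u)\big)\,du,\qquad g(s)=\sum_k\mu_k\min\{s/k,1\}.\tag{2}$$
The function $g$ is concave, nondecreasing and $1$-Lipschitz, with $g(0)=0$ and $g\le g(N)=1$. Hence, for $s,s'\ge0$,
$$|s'-s|\le\varepsilon s\quad\Longrightarrow\quad|g(s')-g(s)|\le\varepsilon.\tag{3}$$

### 3.3 Minimization with Relative Errors

Let $X\subset\mathbb R^d$ be convex and compact with nonempty interior. An *$\eta$-oracle* for $\varphi>0$ answers a query $x$ with a number within $\eta\varphi(x)$ of $\varphi(x)$.

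**Lemma 1 (MINIMIZE).** *Let $\varphi>0$ be continuous and convex on $X$, with $\max\varphi\le\Lambda\min\varphi$, and let $L=\lceil\log_2 2\Lambda\rceil$. For some $\eta=\Theta(d^{-7}L^{-2})$, a randomized procedure makes $O(d^2L(L+\ln(dL/\delta)))$ queries to an $\eta$-oracle. With probability at least $1-\delta$, it returns a queried point whose answer $\hat\varphi$ is at most $4.5\min\varphi$. Its queries almost surely avoid any fixed Lebesgue-null set.*

For continuous convex $\Phi:X\to[0,\Gamma]$ and an accuracy $\gamma\in(0,1)$, the procedure SOLVE starts from $l=-1$ and repeats the following step. It runs MINIMIZE on $\Phi-l$. If $\hat\varphi\le\gamma/2$, it returns the point found. Otherwise it increases $l$ by $\hat\varphi/6$.

**Lemma 2.** *If the calls to MINIMIZE succeed, then $l<\min\Phi$ throughout, and $\Lambda=36(\Gamma+1)/\gamma$ is valid in every call. After $O(\ln\Lambda)$ calls, SOLVE returns $x$ with $\Phi(x)\le l+\gamma$.*

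All proofs are in the appendix.

## 4 Problem Setup

Let $N,T\ge2$. The unknown functions $f_1,\dots,f_N:X\to[0,1]$ are convex and $G$-Lipschitz. In round $t$ the player chooses $x_t\in X$, and a scenario $I_t$ is drawn uniformly and independently. The player observes only $Y_t=f_{I_t}(x_t)$. As in [1], no noise is added to this number. The player knows $X,N,\mu,T$, and we do not count computation.

Let $S_x(u)=\#\{i:f_i(x)>u\}$. The risk of an action is
$$h(x)=\int_0^1g(S_x(u))\,du.$$
By (1), $h$ is convex, and it is $\beta$-strongly convex if every $f_i$ is. Let $x^*$ minimize $h$.

The risk of a sequence means $\rho$ applied to its empirical distribution. With $h_T(x)=\rho[\{f_{I_t}(x)\}_{t\le T}]$, the pseudo-regret and the regret are
$$\bar{\mathcal R}_T=\frac1T\sum_{t=1}^Th(x_t)-h(x^*),\qquad \mathcal R_T=\rho[\{Y_t\}_{t\le T}]-\min_xh_T(x).$$
Both are at most $1$, so our high-probability upper bounds also hold in expectation.

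An instance has *ties of size at most $M$* if, at almost every $x$, no value occurs more than $M$ times among $f_1(x),\dots,f_N(x)$. One may always take $M=N$. Only countably many level sets of $f_i-f_j$ have positive volume. Thus almost every choice of constants added to the $f_i$, however small, gives $M=1$.

## 5 A Finite-Time Concentration Result for Scenario Models

Play $x$ for $n$ rounds. Let $m(v)$ be the number of scenarios with loss $v$ at $x$. Let $\hat m(v)$ be $N$ times the observed frequency of $v$, rounded to a nearest integer, and put
$$\hat h(x)=\int_0^1g\Big(\sum_{v>u}\hat m(v)\Big)du.$$

**Theorem 1.** *Let $\varepsilon=12N\ln(2N/\delta)/n$. With probability at least $1-\delta$, we have $|\hat h(x)-h(x)|\le\varepsilon$, and $\hat m(v)=m(v)$ whenever $m(v)<1/\varepsilon$.*

Thus $\tilde O(N/\Delta)$ plays suffice to recognize an action whose risk is too high by $\Delta$. Their total cost is $\tilde O(N)$ for every $\Delta$.

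## 6 Algorithm 1

> **Algorithm 1.** Run SOLVE on $h$ with accuracy $1/T$, and play its output in all remaining rounds.
>
> To answer a query for $h(x)-l$, take $\varepsilon=1,\frac12,\frac14,\dots$ in turn. Compute $\hat h(x)$ from $\lceil13N\ln(2N/\delta)\min\{N,1/\varepsilon\}\rceil$ new plays. Answer $\hat h(x)-l$ as soon as this is at least $2\varepsilon/\eta$.

In both algorithms, $\delta=(dNT)^{-C}$ for a large absolute constant $C$.

**Theorem 2.** *For every $\rho$ and every instance, with probability at least $1-1/T$, Algorithm 1 satisfies*
$$\bar{\mathcal R}_T\le\tilde O\Big(\frac{d^9N}{T}\Big),\qquad \mathcal R_T\le\tilde O\Big(\sqrt{\frac NT}+\frac{d^2N^3}{T}\Big).$$

## 7 Algorithm 2

For a sharper regret bound we need to know what each exploratory loss costs. Define
$$H(y)=\int_0^y\frac{N}{1+S_{x^*}(u)}\,du.$$
This function is convex and increasing, with slope at most $N$. Let $T_i$ count the rounds with $I_t=i$, and let $\theta=\max_i|NT_i/T-1|$.

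**Lemma 3.** *Suppose the $f_i$ are $\beta$-strongly convex and $\theta\le1/2$. If $\xi\ge0$ and $Y_t\le f_{I_t}(x^*)+\xi$ outside a set $E$ of rounds, then*
$$\mathcal R_T\le\xi+\frac3T\sum_{t\in E}H(Y_t)+\frac{8G^2\theta^2}{\beta}.$$

The player does not know $H$, since it depends on $x^*$. Our algorithm keeps most losses near or below a threshold $z$, and raises $z$ only as far as it can certify that $H$ remains small. Put $r=\sqrt N$ and, for $z\ge0$,
$$A(x,z)=\sum_i(f_i(x)-z)_+,\qquad Q(x,z)=\sum_i(f_i(x)-z)_+^2.$$
The algorithm minimizes $h$ under a soft budget $b$ on $Q$. A small value of $A$ at the solution certifies that $z$ can be raised by order $b/r$. A large value certifies that $H(z)=O(\kappa b)$. By doubling $b$ we obtain both certificates, so the cost of an epoch can be charged to its progress.

> **Algorithm 2.** Input: $M$. Set $z=0$, $\Sigma=0$ and $\gamma=1/(50N^2T^3)$.
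>
> **Stage 1.** While $\Sigma<2\ln(r+2)$: run MINIMIZE on $1+Q(\cdot,z)$, add $1/\hat\varphi$ to $\Sigma$, and add $1/r$ to $z$.
>
> **Stage 2.** In each epoch, for $b=2,4,8,\dots$, run SOLVE with accuracy $\gamma$ on
> $$\Phi=h+(Q(\cdot,z)-b)_+.$$
> Abandon the run as soon as $l>1$. Otherwise call its output $x$. Apply the first case that holds.
>
> 1. The run was abandoned: go to the next $b$.
> 2. $Q(x,z)\le b-\frac12$: play $x$ in all remaining rounds.
> 3. $A(x,z)\le2r$: go to the next $b$.
> 4. Otherwise: add $b/(24r)$ to $z$ and start a new epoch.

The oracle first estimates $Q(x,z)$ from a short run of plays. In Stage 2, if this estimate is not far above $b$, it then recovers all $N$ losses by Theorem 1. Section A.4 gives the details.

**Theorem 3.** *Suppose the $f_i$ are $\beta$-strongly convex and have ties of size at most $M$. For every $\rho$, with probability at least $1-1/T$, Algorithm 2 satisfies*
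$$\mathcal R_T\le\tilde O\Big(\frac{d^{16}\kappa MN^{3/2}}{T}\Big),\qquad\kappa=1+\frac{G^2}{\beta}.$$

The algorithm does not need to know $G$ or $\beta$.

## 8 Lower Bounds

In this section $X=[0,1]$, $G=1$ and $T\ge N^2$. The player may be randomized and may know $T$. The constants $c>0$ and $N_0$ are absolute.

**Theorem 4.** *For every $\rho$ and every player, some instance with affine losses has*
$$\mathbb E\bar{\mathcal R}_T\ge\frac{N}{96(1+\ln N)\,T}.$$

**Theorem 5.** *Let $N\ge N_0$ and $\rho=C_{3/N}$. For every player, some instance with $\beta=1/10$ and $M=1$ has*
$$\mathbb E\mathcal R_T\ge c\,N^{3/2}/T.$$
*This holds even if $I_t$ is revealed after each round.*

**Theorem 6.** *Let $N\ge N_0$, $\rho=C_{3/N}$ and $\beta\in[0,1]$. There is a $\beta$-strongly convex instance on which every player has*
$$\mathbb E\mathcal R_T\ge c\min\Big\{\sqrt{\frac NT},\frac{N}{\beta T}\Big\}.$$
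*For $\beta=0$ the second term is omitted.*

Theorem 4 matches the pseudo-regret of Algorithm 1, and Theorem 5 matches the regret of Algorithm 2 for $M=1$. Theorem 6 shows that the rate $1/T$ fails for general convex losses, and that a factor $1/\beta$ must accompany it.

## References

1. A. Rivera Cardoso and H. Xu. Risk-averse stochastic convex bandit. arXiv:1810.00737.
2. K. Wang, N. Kallus and W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. arXiv:2302.03201.
3. A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
4. A. Sani, A. Lazaric and R. Munos. Risk-aversion in multi-armed bandits. arXiv:1301.1936.
5. S. Vakili and Q. Zhao. Risk-averse multi-armed bandit problems under mean-variance measure. arXiv:1604.05257.
6. A. Cassel, S. Mannor and A. Zeevi. A general framework for bandit problems beyond cumulative objectives. arXiv:1806.01380.
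7. O. Besbes and A. Rieger. Beyond expected profit: how risk aversion alters learning in the data-driven newsvendor. arXiv:2611.04310.
8. R. Kleinberg and T. Leighton. The value of knowing a demand curve. FOCS, 2003.
9. N. Chen. Multi-armed bandit requiring monotone arm sequences. arXiv:2106.03790.
10. Y. Arjevani, A. Daniely, S. Jegelka and H. Lin. On the complexity of minimizing convex finite sums without using the indices of the individual functions. Preprint, 2020.
11. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
12. Y. T. Lee, A. Sidford and S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.
13. A. Agarwal, D. Foster, D. Hsu, S. Kakade and A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM J. Optim.*, 2013.
14. A. Shapiro, D. Dentcheva and A. Ruszczyński. *Lectures on Stochastic Programming.* SIAM, 2009.
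15. P. Dagum, R. Karp, M. Luby and S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.*, 2000.
16. B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
17. R. Kannan, L. Lovász and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 1995.

## Appendix A

### A.1 More Preliminaries

We use four known results.

- **Chernoff bound.** A binomial variable $B$ with mean $m$ satisfies $P(|B-m|>\varepsilon m)\le2e^{-m\varepsilon^2/3}$ for $0<\varepsilon\le1$.
- **Stopping rule [15].** Let $W_1,W_2,\dots$ be i.i.d. in $[0,1]$ with mean $m>0$. For $\varepsilon,\delta\in(0,1)$, put $\Upsilon=1+4(e-2)(1+\varepsilon)\varepsilon^{-2}\ln(2/\delta)$. If $n$ is the first index with $W_1+\dots+W_n\ge\Upsilon$, then $|\Upsilon/n-m|\le\varepsilon m$ with probability at least $1-\delta$.
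- **Centroid cuts [16].** A half-space containing the centroid of a convex body contains at least $1/e$ of its volume.
- **Rounding a body [17].** Every convex body has affine coordinates in which its centroid is $0$ and it lies between the centered balls of radii $1$ and $d$.

**Proof of Lemma 1.** Set
$$\tau=\frac1{2d(L+2)},\qquad s=\frac{\tau}{24d},\qquad\sigma=\frac{s\tau}{240d^2},\qquad\eta=\frac{\sigma}{1000d^2}.$$
Start with $K=X$. Repeat the following three steps $4dL$ times, each time in the rounded coordinates of the current $K$.

*Step 1: find a point near which $\varphi$ varies little.* Draw $y$ uniformly from the ball of radius $\tau$, and query it. Query its neighbors $y\pm\tau e_j$. If a neighbor's answer is at least twice the stored answer at $y$, move there, keep that answer, and examine the new neighbors.

Any two answers have ratio at most $2\Lambda$. Hence there are at most $L$ moves, and all these points have norm at most $1/(2d)$.

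Write $\varphi_0=\varphi(y)$ at the final point. By convexity, $0<\varphi\le3\varphi_0$ on the $\ell_1$ ball of radius $\tau$ about $y$. On the concentric $\ell_1$ ball of radius $\tau/2$, every coordinate of every subgradient is therefore at most $6\varphi_0/\tau$ in absolute value.

*Step 2: estimate a subgradient.* Draw $u$ uniformly from $y+[-s,s]^d$. The subgradient bound gives $\varphi(u)\ge3\varphi_0/4$. Let $D_j^+$ and $D_j^-$ be the forward and backward difference quotients at $u$ with step $\sigma$. The $j$th coordinate of any subgradient at $u$ lies between them.

Put $W=\sum_j(D_j^+-D_j^-)\ge0$. Since $D_j^-(u)=D_j^+(u-\sigma e_j)$, integration over $u_j$ leaves only two end intervals of length $\sigma$. Thus
$$\mathbb EW\le d\cdot\frac{\sigma}{s}\cdot\frac{6\varphi_0}{\tau}=\frac{\varphi_0}{40d}.$$
The oracle gives each quotient within $0.006\varphi_0/d^2$, and so gives $W$ within $0.012\varphi_0/d$. Accept $u$ if the measured $W$ is at most $1/(10d)$ times the answer at $y$. By Markov's inequality, each draw is accepted with probability at least $1/2$. We allow $\lceil\log_2(4dL/\delta)\rceil$ draws.

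For an accepted $u$, the vector $v$ of measured forward quotients is within $\varphi_0/(8d)$ of a subgradient. Since $K$ has diameter at most $2d$,
$$\varphi(x)\ge\varphi_0/2+\langle v,x-u\rangle\qquad(x\in K).$$

*Step 3: cut.* Discard the points with $\langle v,x-u\rangle>0$. If $v=0$, discard all of $K$ and stop. Every discarded point has $\varphi\ge\varphi_0/2$.

Since $\|u\|\le1/(2d)$, the body $(1-\frac1{2d})K+u$ lies in $K$. It has centroid $u$ and at least half the volume of $K$. So we discard at least $1/(2e)$ of the volume.

At the end, less than a fraction $\Lambda^{-d}$ of $X$ remains. Let $x_0$ minimize $\varphi$. Some point of $x_0+(X-x_0)/\Lambda$ has been discarded, and $\varphi\le2\min\varphi$ on this set. In that iteration $\varphi_0\le4\min\varphi$. We return the final point of Step 1 with the smallest answer over all iterations.

Every query is one of countably many fixed translates of a point drawn from a density. The queries therefore avoid any fixed null set almost surely. ∎

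**Proof of Lemma 2.** Let $\Delta=\min\Phi-l$, which starts in $[1,\Gamma+1]$. We have $(1-\eta)\Delta\le\hat\varphi\le4.5\Delta$. An update therefore replaces $\Delta$ by a number in $[\Delta/4,6\Delta/7]$, and occurs only if $\Delta>\gamma/9$. Hence $\Delta\ge\gamma/36$ throughout, and there are $O(\ln\Lambda)$ calls. At termination, $\Phi(x)-l\le\hat\varphi/(1-\eta)\le\gamma$. ∎

### A.2 Concentration

**Proof of Theorem 1.** The claims are trivial if $\varepsilon\ge1$. Otherwise let $\tilde m(v)$ be the estimate before rounding. By the Chernoff bound and a union bound over at most $N$ values, with probability at least $1-\delta$,
$$|\tilde m(v)-m(v)|\le\tfrac12\sqrt{\varepsilon m(v)}\qquad\text{for all }v.$$
Since $m(v)$ is an integer, rounding at most doubles the error. The new error is a nonnegative integer, so it is at most its own square. Therefore
$$|\hat m(v)-m(v)|\le\varepsilon m(v).$$
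This proves the second claim. Summing over $v>u$ and applying (3) proves the first. ∎

### A.3 Analysis of Algorithm 1

For both algorithms we let exploration run to completion, past round $T$ if necessary. This only increases the nonnegative costs bounded below. The number of randomized calls is polynomial in $d$, $N$ and $\ln T$. So with probability at least $1-1/T$, all of them succeed and $\theta=\tilde O(\sqrt{N/T})$. We work on this event.

**Proof of Theorem 2.** Consider a query with true value $\varphi=h(x)-l\le2$. By Theorem 1, each estimate has error at most $\varepsilon$. At termination $2\varepsilon/\eta\le\varphi+\varepsilon$, so $\varepsilon\le\eta\varphi$ and the answer is valid.

Termination is certain once $\varepsilon\le\eta\varphi/3$. The query therefore uses $\tilde O(N/(\eta\varphi))$ plays. Each has excess risk at most $\varphi$, since $l<h(x^*)$. There are $\tilde O(d^2)$ queries, and $1/\eta=\tilde O(d^7)$. The final action $\hat x$ has excess risk at most $1/T$. This proves the first bound.

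Each query also uses at most $\tilde O(N^2)$ plays. By (2), changing one loss changes the risk of the sequence by at most $N/T$. By (3), $|h_T-h|\le\theta$. Hence
$$\mathcal R_T\le\tilde O(d^2N^3/T)+h_T(\hat x)-\min h_T\le\tilde O(d^2N^3/T)+1/T+2\theta.\qquad∎$$

### A.4 Analysis of Algorithm 2

Throughout this section, $S=S_{x^*}$.

**Proof of Lemma 3.** Replacing $Y_t$ by $f_{I_t}(x^*)$ outside $E$ lowers the risk by at most $\xi$. Put
$$s(u)=\tfrac NT\#\{t:f_{I_t}(x^*)>u\},\qquad e(u)=\tfrac NT\#\{t\in E:Y_t>u\}.$$
The modified sequence has risk at most $\int g(s+e)$. Since $s\ge S/2$, the properties of $g$ give
$$g(s+e)-g(s)\le e\min\{1,1/s\}\le\frac{3e}{1+S}.$$
After integration, this risk is at most $h_T(x^*)+\frac3T\sum_{t\in E}H(Y_t)$.

Next we show that $h_T-h$ is $4G\theta$-Lipschitz. It suffices to treat $\rho=C_{k/N}$. For a fixed ordering of the $N$ losses, both risks are linear in the loss vector.

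The true risk gives weight $1/k$ to each of the top $k$ scenarios. The empirical risk gives each of them at most $(1+\theta)/k$, and gives the others total weight at most $\theta$. The two weight vectors thus differ by at most $4\theta$ in $\ell_1$. The difference of the risks is continuous across orderings, which proves the claim. Consequently
$$h_T(x^*)-h_T(x)\le4G\theta\|x-x^*\|-\tfrac\beta2\|x-x^*\|^2\le8G^2\theta^2/\beta.\qquad∎$$

We may now assume $\kappa\le T$ and $\theta\le1/2$, since otherwise the bound of Theorem 3 exceeds $1$.

#### A.4.1 Answering the Queries

Call $1+N(Y-z)_+^2$ the *load* of a play with loss $Y$ at threshold $z$. It is at most $2N$ and has mean $1+Q(x,z)$.

Let $\eta'=\eta/10$. On a query $x$, apply the stopping rule with accuracy $\eta'$ to the loads divided by $2N$. This gives an estimate $P$ of $1+Q(x,z)$ with relative error $\eta'$. It uses total load $\tilde O(d^{14}N)$ and $\tilde O(d^{14}N/(1+Q(x,z)))$ plays. In Stage 1 we answer $P$.

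In Stage 2 we have $|l|\le1$, so $\Phi(x)-l$ differs from $1+Q(x,z)$ by at most $b+2\le2b$. There are two cases.

- If $P\ge b/\eta'$, we answer $P$. The difference above is at most $3\eta'(1+Q)$, so the relative error is at most $4\eta'/(1-3\eta')\le\eta$.
- Otherwise $1+Q\le2b/\eta'$. We play $x$ another $n=\lceil13MN\ln(2N/\delta)\rceil$ times. By Theorem 1 and the last claim of Lemma 1, we recover the losses with their multiplicities and answer exactly. Each observed frequency is then at most twice the true one, so the added load is at most $n(1+2Q)$.

A Stage 2 query therefore uses $\tilde O(d^{14}MN)$ plays and load $\tilde O(d^{14}MNb)$. The output of SOLVE has an answer below $1$, so it falls in the second case. Its values of $A$ and $Q$ are thus known exactly.

#### A.4.2 Stage 1

Let $q(z)=\min_xQ(x,z)$. Since $Q$ is jointly convex, $q$ is convex. It is also nonincreasing and vanishes for $z\ge1$. For $u\ge0$,
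$$S(u)\ge Q(x^*,u)\ge q(u).\tag{4}$$
Let $z_j$ be the threshold in epoch $j$ of Stage 2.

**Lemma 4.** *Stage 1 uses $\tilde O(d^{16}N)$ plays. It ends with $z_1=O(1)$ and $H(z_1)=O(r\ln N)$. Moreover, $q$ is $r$-Lipschitz on $[z_1,\infty)$.*

*Proof.* Once $z\ge1$, each iteration adds at least $1/4.5$ to $\Sigma$. So the stage ends, and $z_1=O(1)$. Let its thresholds be $0,1/r,\dots,n/r$, so that $z_1=(n+1)/r$. The stopping condition and Lemma 1 give
$$\ln(r+2)<\sum_{i=0}^n\frac1{1+q(i/r)}=O(\ln N).\tag{5}$$
The upper bound controls the number of plays. Together with (4), it also gives
$$H(z_1)\le r\sum_{i=1}^n\frac1{1+q(i/r)}+r=O(r\ln N).$$

Suppose $q(n/r)-q(z_1)>1$. Then $n<r$, and convexity gives $q(i/r)>n+1-i$ for $i\le n$. The sum in (5) is then at most $\ln(n+2)$, a contradiction. So the chord of $q$ over $[n/r,z_1]$ has slope at least $-r$, and the last claim follows by convexity. ∎

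#### A.4.3 The Two Certificates

Consider a run of SOLVE that is not abandoned. Let $x$ be its output and $\bar x$ the exact minimizer of $\Phi$. By strong convexity,
$$|f_i(x)-f_i(\bar x)|\le G\sqrt{2\gamma/\beta}\le\frac1{5NT}.\tag{6}$$
Passing from $x$ to $\bar x$ thus changes $A$ by at most $1/5$ and $Q$ by at most $2/5$.

Since $\Phi(\bar x)\le\Phi(x)\le2$, both points have $Q\le b+2\le2b$. For $b=2$ this gives $A(x,z)\le\sqrt{4N}=2r$, so Case 4 requires $b\ge4$. In Case 2 we have $Q(\bar x,z)<b$, so $\bar x$ is a local minimizer of $h$ and equals $x^*$.

Put $p_i=(f_i(\bar x)-z)_+$ and $D=\|\bar x-x^*\|$. Both certificates come from the inequality
$$\sum_ip_i\big(f_i(x^*)-f_i(\bar x)\big)\ge\frac\beta2D^2\sum_ip_i.\tag{7}$$
It is trivial if $D=0$. Otherwise let $x_\omega=(1-\omega)\bar x+\omega x^*$ for $\omega\in(0,1]$. Then $h(x_\omega)<h(\bar x)$, so the optimality of $\bar x$ forces $Q(x_\omega,z)>Q(\bar x,z)$. Strong convexity gives
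$$f_i(x_\omega)\le f_i(\bar x)+\omega\Big(f_i(x^*)-f_i(\bar x)-\tfrac\beta2(1-\omega)D^2\Big).$$
Now $Q$ is a nondecreasing differentiable function of the losses. Substituting these bounds and differentiating at $\omega=0$ proves (7).

**Lemma 5.** *If Case 1 or Case 3 occurs at $(z,b)$, then $S(z+b/(12r))\ge b/8$.*

*Proof.* Let $s=b/(12r)$. In Case 1 we have $\min\Phi>1$, so $q(z)>b$. Lemma 4 gives $q(z+s)>11b/12$, and (4) applies.

In Case 3 we have $\sum_ip_i\le3r$. Since Case 2 failed, $\|p\|^2\ge b-0.9\ge b/2$. By (7),
$$\sum_ip_i\big(f_i(x^*)-z-s\big)\ge\|p\|^2-3rs\ge\tfrac12\|p\|^2.$$
The Cauchy–Schwarz inequality gives $Q(x^*,z+s)\ge\|p\|^2/4\ge b/8$, and again (4) applies. ∎

**Lemma 6.** *If Case 4 occurs at $(z,b)$, then $H(z)\le8\kappa b$.*

*Proof.* Here $z<1$, $\sum_ip_i\ge r$ and $\|p\|^2\le2b$. Fix $s>0$ and add $s\sum_ip_i$ to both sides of (7).

The term $p_i(f_i(x^*)-f_i(\bar x)+s)$ can be positive only if $f_i(x^*)>z-s$. There are $S(z-s)$ such indices, and each term is at most $p_i(GD+s)$. By the Cauchy–Schwarz inequality,
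$$r\big(s+\tfrac\beta2D^2\big)\le(s+GD)\sqrt{2b\,S(z-s)}.$$
Hence
$$\frac N{S(z-s)}\le4b\Big(1+\frac{G^2D^2}{(s+\beta D^2/2)^2}\Big).$$
Integrating over $0<s\le z$ gives $H(z)\le4b(1+2G^2/\beta)$. ∎

#### A.4.4 Regret Analysis

**Proof of Theorem 3.** By Lemma 5, the algorithm moves past $b$ only if $z+b/(12r)<1$. So every epoch is finite. Every Case 4 raises $z$ by at least $1/(6r)$ and leaves it below $1$. Case 2 therefore occurs in some epoch $J$.

Let $b_j$ be the last budget of epoch $j$. Define $z_{j+1}=z_j+b_j/(24r)$ also for $j=J$, and put $\bar z=z_{J+1}$. Then $\sum_jb_j\le24r+2$ and $\bar z=O(1)$.

We have $H(z_{j+1})\le H(z_j)+r$. For $b_j\ge4$ this follows from Lemma 5 at budget $b_j/2$. For $b_j=2$ it holds because $H$ has slope at most $N$. Lemma 6 gives $H(z_j)\le8\kappa b_j$ for $j<J$. Using Lemma 4 if $J=1$, we obtain
$$H(\bar z)=\tilde O(\kappa r),\qquad\sum_{j\le J}H(z_j)=\tilde O(\kappa r).\tag{8}$$

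Consider a play at threshold $z$, and let $w=\bar z-z$. By convexity, $H$ has slope at most $2H(\bar z)/w$ on $[z,z+w/2]$. Using $2ry_+\le1+Ny_+^2$ and $(y-w/2)_+\le y_+^2/(2w)$, we get
$$
\begin{aligned}
H(Y)&\le H(z)+\frac{2H(\bar z)}w(Y-z)_++N(Y-z-w/2)_+\\
&\le H(z)+\frac{1+H(\bar z)/r}{\bar z-z}\,\big(1+N(Y-z)_+^2\big).
\end{aligned}\tag{9}
$$

We sum (9) over all exploratory plays. Stage 1 has $\tilde O(d^{16}N)$ plays in total, and each epoch has $\tilde O(d^{16}MN)$. By (8), the first terms sum to $\tilde O(d^{16}\kappa MNr)$.

For the second terms, list the thresholds of both stages, followed by $\bar z$, as $u_0<\dots<u_n=\bar z$. Consecutive gaps are at least $1/(12r)$. By Section A.4.1, the total load at $u_i$ is $\tilde O(d^{16}MNr)(u_{i+1}-u_i)$. Moreover,
$$\sum_{i<n}\frac{u_{i+1}-u_i}{\bar z-u_i}\le1+\int_0^{u_{n-1}}\frac{du}{\bar z-u}=O(\ln N).$$
So the second terms also sum to $\tilde O(d^{16}\kappa MNr)$.

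Finally, apply Lemma 3 with $E$ the exploratory rounds. By (6) we may take $\xi=1/T$, and $G^2\theta^2/\beta=\tilde O(\kappa N/T)$. ∎

### A.5 Analysis of the Lower Bounds

**Proof of Theorem 4.** Let $w_j=g(j)-g(j-1)$. Concavity gives $\sum_{j\le N/2}w_j\ge1/3$. Hence some $j\le N/2$ has $jw_j\ge1/(3(1+\ln N))$. For $m\in\{j-1,j\}$, consider
$$f_i(x)=\frac{g(j-1)+g(j)}2\,x+(1-x)\mathbf 1\{i\le m\}.$$
The excess risk of $x$ is $xw_j/2$ when $m=j-1$, and $(1-x)w_j/2$ when $m=j$.

Each observation is a function of the action and a Bernoulli$(m/N)$ variable. The Kullback–Leibler divergence of the first Bernoulli law from the second is at most their $\chi^2$ divergence, which is at most $2/(jN)$. For $t-1\le jN/4$, Pinsker's inequality gives
$$\mathbb E_{j-1}[x_t]+\mathbb E_j[1-x_t]\ge\tfrac12.$$
Summing over these rounds, one of the two instances has $T\,\mathbb E\bar{\mathcal R}_T\ge jw_jN/32$. ∎

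In the next two proofs, $o(1)$ tends to zero as $N\to\infty$, uniformly over $T\ge N^2$.

**Proof of Theorem 5.** Let the player observe $I_t$. For $a\in[0,1]$, define
$$f_1(x)=\frac{15+x^2-12\min\{x,a\}}{20},\qquad f_i(x)=\frac{x+x^2}{20}\quad(i\ge2).$$
These functions are $1/10$-strongly convex and $1$-Lipschitz. We remove the ties at the end. They satisfy
$$
\begin{aligned}
20(f_1(x)-f_1(a))&\ge10(a-x)_+,\\
20(f_i(x)-f_i(a))&\ge(x-a)_+-3(a-x)_+\qquad(i\ge2).
\end{aligned}\tag{10}
$$
Let $\tau$ be the first round with $I_t=1$ and $x_t>a$, or $\infty$ if there is none. Put $n_0=\lfloor N/4\rfloor$. Let $U$ contain the first $n_0$ rounds $t<\tau$ with $x_t>a$, or all of them if there are fewer.

*Step 1: the costs of playing below and above $a$.* Suppose $T_1\le2T/N$. Give weight $1$ to the rounds with $I_t=1$. Give every other round weight $\omega+\frac12\mathbf 1\{t\in U\}$, where
$$\omega=\frac{3T/N-T_1-|U|/2}{T-T_1}\in\Big[0,\frac3N\Big].$$
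These weights lie in $[0,1]$ and sum to $3T/N$, so after scaling they are feasible in (1). They are optimal for the fixed action $a$, because $f_1(a)$ exceeds the other losses, which are all equal. By (10),
$$\frac{60T}N\mathcal R_T\ge Z:=10\sum_{t:I_t=1}(a-x_t)_+-\frac9N\sum_t(a-x_t)_++\frac12\sum_{t\in U}(x_t-a).$$
Both sides are always $O(T)$ in absolute value, and $P(T_1>2T/N)\le2e^{-T/(3N)}$. Since $I_t$ is independent of $x_t$,
$$\frac{60T}N\,\mathbb E_a\mathcal R_T+o(1)\ge\mathbb E_aZ=\frac1N\,\mathbb E_a\sum_t(a-x_t)_++\frac12\,\mathbb E_a\sum_{t\in U}(x_t-a).\tag{11}$$

*Step 2: choosing $a$.* If $\mathbb E_1\sum_t(1-x_t)>N^{3/2}/40$, then $\mathbb E_1Z\ge\sqrt N/40$, and we take $a=1$.

Otherwise, the run with parameter $1$ makes at most $N^{3/2}/20$ plays in $[0,1/2]$ in expectation. Divide $(0,1/2]$ into $\lceil\sqrt N\rceil$ intervals of equal length $\lambda\ge1/(4\sqrt N)$. One of them, $(a,a+\lambda]$, receives at most $N/20$ plays in expectation. Fix this $a$.

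Couple the runs with parameters $a$ and $1$ through the same scenarios and internal randomness. Their observations agree before round $\tau$. So $U$ and the actions in $U$ can be read from the run with parameter $1$.

In that run, Markov's inequality shows that there are fewer than $n_0$ plays above $1/2$ with probability at most $1/4$. The probability that scenario $1$ occurs during the first $n_0$ plays above $a$ is at most $n_0/N\le1/4$. Hence $\mathbb E|U|\ge n_0/2\ge N/10$.

In expectation, at least $N/20$ rounds of $U$ therefore have $x_t>a+\lambda$. This gives
$$\mathbb E_aZ\ge\frac{\lambda N}{40}\ge\frac{\sqrt N}{160}.$$
In both cases, (11) yields $\mathbb E_a\mathcal R_T=\Omega(N^{3/2}/T)$.

*Step 3: removing ties.* Add distinct fixed constants from $[0,1/T]$ to the $f_i$. No two losses then coincide at any action. A player who sees $I_t$ gains no information from this change, and $\mathcal R_T$ moves by at most $1/T$. ∎

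**Proof of Theorem 6.** Let $f_i(x)=\ell_i(x)+\frac\beta2(x-\frac12)^2$, where $\ell_1(x)=x/2$, $\ell_2(x)=(1-x)/2$, and $\ell_i=0$ for $i\ge3$.

The event $T_1+T_2\le3T/N$ fails with probability at most $2e^{-T/(6N)}$. On this event, (1) gives
$$\rho[\{Y_t\}]\ge\frac N{3T}\sum_t\ell_{I_t}(x_t),\qquad h_T(x)=\frac N{6T}\big(T_1x+T_2(1-x)\big)+\frac\beta2\Big(x-\frac12\Big)^2.$$
For every player, $\mathbb E\sum_t\ell_{I_t}(x_t)=T/(2N)$. Comparing with the better of the actions $\frac12\pm\varepsilon$, where $0<\varepsilon\le\frac12$, we get
$$\mathbb E\mathcal R_T\ge\frac{N\varepsilon}{6T}\,\mathbb E|T_1-T_2|-\frac{\beta\varepsilon^2}2-o(1)\frac NT.$$

The variable $T_1-T_2$ has second moment $v=2T/N$ and fourth moment at most $v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|T_1-T_2|\ge\sqrt v/2$. So the first term is at least $\frac\varepsilon9\sqrt{N/T}$.

Take $\varepsilon=\min\{\frac12,\frac1{9\beta}\sqrt{N/T}\}$. The first two terms then total at least $\frac\varepsilon{18}\sqrt{N/T}$, which has the stated order. Since $\beta\le1$, this is $\Omega(N/T)$ and absorbs the last term. ∎
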